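# Beyond Small-Loss Bounds: Relative-Error Guarantees for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-loss bounds improve as the optimal cost $V^\star$ shrinks, but they need about $1/V^\star$ samples to guarantee a policy within a factor of two of optimal. When $V^\star$ is a failure probability, this can be exponential in the horizon. We remove this dependence for policy optimization with general function approximation, provided that no single transition multiplies the expected cost by more than a factor $B$. In online RL with resets, we learn a policy within a factor $1+\varepsilon$ of optimal using a minimax-optimal number of samples, up to logarithms. In low-rank MDPs with unknown features, $1/V^\star$ becomes $\log(1/V^\star)$. For linear value functions, we give a polynomial-time algorithm. In offline RL, we show that a distributional algorithm optimizes the mean and every tail probability to relative error, with a sample size that does not depend on their magnitudes. None of these results needs Bellman completeness.

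## 1 Introduction

In many applications of reinforcement learning (RL), cost records a failure, such as a collision or a buffer overflow, and good policies almost never incur it. Wang et al. (2023) showed that distributional RL adapts to such problems. With $N$ samples, their online and offline algorithms satisfy *small-loss* bounds of the form
$$V^{\hat\pi}-V^\star\lesssim\sqrt{V^\star D/N}+D/N,$$
where $D$ depends on the horizon, the function class and an exploration or coverage coefficient. They closed by asking whether other loss functions give even faster bounds.

To see what is missing, divide by $V^\star$. A relative error of $\varepsilon$ requires $N\approx D/(\varepsilon^2V^\star)$. With fewer than $10^6$ samples, the bound cannot separate a policy that fails once in a million episodes from one that fails once in a billion. Variance-dependent bounds (Wang et al., 2024) have the same limit, since a rare failure has variance close to its mean. Can RL minimize the probability of an event too rare to be observed?

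We show that it can when failure is *gradual*, meaning that one transition raises the expected cost by at most a factor $B$. This still allows $V^\star$ to be as small as $B^{-H}$ over horizon $H$. As warm-up, we prove a simulation lemma for Bellman errors measured as ratios (Section 4). We then make three contributions, where $\beta$ denotes the logarithmic size of the hypothesis classes.

1. **Online RL with resets.** Relative error $\varepsilon$ is attainable with $\tilde O(H^3Bd\beta/\varepsilon^2)$ transitions, where $d$ is an eluder-type dimension. This covers low-rank MDPs with unknown features. For linear value functions, a second algorithm runs in polynomial time (Section 5).
2. **Offline distributional RL.** Under a single-policy, one-step coverage coefficient $C$, the relative error is $O(HB\sqrt{C\beta/N})$. In uniformly ergodic MDPs, this holds for all tail probabilities at once, from ordinary trajectories (Section 6).
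3. **Lower bounds.** Both displayed rates are optimal in every parameter, up to logarithms. Without graduality, without resets, or with only the usual notions of coverage, $\Omega(1/V^\star)$ samples are necessary (Section 7).

## 2 Related Works

**First- and second-order bounds.** Foster and Krishnamurthy (2021) obtained small-loss regret in contextual bandits from the log loss. Wang et al. (2023, 2024) gave small-loss and variance-dependent bounds for distributional RL, and Ayoub et al. (2024) gave small-loss bounds for fitted $Q$-iteration. These results do not assume graduality. They give relative error only after polynomially many samples in $1/V^\star$.

**Rare events.** Adaptive importance sampling (Kollman et al., 1999) and splitting (Dean and Dupuis, 2009) estimate small probabilities for a fixed process. They use a known transition law or a designed importance function. Frank et al. (2008) study RL when the simulator's rare-event probabilities can be changed. Closest to us, Cheng and Weare (2024) show that tabular temporal difference learning can have polynomial relative asymptotic variance for exponentially rare events. Their result concerns prediction. We give finite-sample bounds for control with function approximation.

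**RL with resets.** Mhammedi et al. (2024) estimate Bellman errors by resampling inside the optimistic scheme of Jin et al. (2021), and obtain additive error. Our online algorithm builds on this design. Our linear algorithm takes core sets and frozen actions from Yin et al. (2022) and Weisz et al. (2022). Guiding a sampler by earlier multiplicative estimates goes back to approximate counting (Sinclair and Jerrum, 1989). Foster et al. (2025) use resets for KL-regularized control with linear values, which is closely related to evaluating one small expectation.

**Offline RL.** We use the pessimism of Xie et al. (2021). Comparing candidates in pairs under one-step coverage, in place of Bellman completeness, is due to Xie and Jiang (2021), whose guarantee is additive.

## 3 Preliminaries

We consider an MDP with state space $\mathcal X$, $A$ actions, horizon $H$ and initial state $x_1$. At step $h$, a pair $z=(x,a)$ produces a cost and next state $(c,x')\sim P_h(\cdot\mid z)$. Costs are nonnegative and sum to at most one along any trajectory.

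Policies are deterministic and Markov. Given $\pi$, write $z'=(x',\pi_{h+1}(x'))$ and $z_1^\pi=(x_1,\pi_1(x_1))$. Let $Z_h^\pi(z)$ be the law of the cost-to-go and $Q_h^\pi(z)$ its mean. Set $Z^\pi=Z_1^\pi(z_1^\pi)$, $V^\pi=Q_1^\pi(z_1^\pi)$ and $V^\star=\min_\pi V^\pi$.

In *online RL with resets*, the learner may draw a transition from any state it has already seen at that step. In *offline RL*, it receives $N$ i.i.d. transitions per step, with $z\sim\nu_h$.

The learner has a policy class $\Pi$ and a function class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. We write $|\mathcal F|$ and $|\Pi|$ for the largest number of functions and of decision rules at one step. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $\tilde O(X)$ means $X\cdot\mathrm{polylog}(X/\delta)$.

**Assumption 3.1 (Graduality).** There is a known $B\ge1$ such that, for all $\pi\in\Pi$, $h$ and $z$,
$$c+Q_{h+1}^\pi(z')\le B\,Q_h^\pi(z)\quad\text{almost surely.}$$

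This is a one-step condition. The coefficient of variation of the total cost, which Kakade et al. (2020) assume bounded, may be exponentially large. Here are two examples in which every policy is gradual.

- *Discrete noise.* Every possible outcome $(c,x')$ has probability at least $1/B$.
- *Rich observations.* Each state has one of $r$ hidden types, which are the vertices of a directed graph. The type moves to each out-neighbor with probability at least $p$, and these probabilities otherwise depend arbitrarily on $(x,a)$. The edge determines the cost, and the new type determines the law of $x'$. This MDP has rank $r$. Values at pairs of the same type differ by at most a factor $1/p$, so $B=p^{-2}$ suffices.

## 4 Warm up: A Multiplicative Simulation Lemma

Maximum likelihood controls triangular discrimination at scale $1/N$. The discrimination between $\mathrm{Ber}(v)$ and $\mathrm{Ber}(2v)$ is $O(v)$, so a factor-two error goes undetected when $v\ll1/N$. We therefore work with ratios.

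Fix a floor $\lambda\in(0,1/2]$ and let $q_h^\pi=Q_h^\pi+\lambda$. The floor avoids division by zero and may be exponentially small. A *candidate* $f$ is a sequence of positive functions with $f_{H+1}=\lambda$. With $L=2B$, define its ratio and its *relative Bellman error* under $\pi$ by
$$R^f=\frac{c+f_{h+1}(z')}{f_h(z)},\qquad e_h^{\pi,f}(z)=\min\Big\{1,\ \big|\mathbb E\min(R^f,L)-1\big|+L\Pr(R^f>L)\Big\}.$$
Under Assumption 3.1, $q^\pi$ has zero error.

Errors matter along paths that lead to failure, and ordinary rollouts miss these paths. We use the *rollout of $\pi$ tilted by a candidate $g$*. It starts at $z_1^\pi$. At each step it draws $n_0=\lceil2L\log(4H/\varepsilon)\rceil$ transitions and accepts each independently with probability $\min(R^g,L)/L$. It follows the first accepted transition, or the first drawn if none is accepted. Let $\mu_h^{\pi,g}$ be the law of its $h$-th pair.

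**Lemma 4.1.** For any policy $\pi$ and candidates $f,g$,
$$1-\frac{f_1(z_1^\pi)}{g_1(z_1^\pi)}\le\frac\varepsilon4+\sum_{h=1}^H\mathbb E_{\mu_h^{\pi,g}}\big[e_h^{\pi,f}+2e_h^{\pi,g}\big].$$

The lemma does not require $g$ to be accurate. If two candidates disagree about a small value, tilting by the larger one exposes an error in one of them.

*Proof.* Let $\Delta_h=(1-f_h/g_h)_+$, so that $\Delta_{H+1}=0$. It suffices to show, for every $z$,
$$\Delta_h(z)\le\mathbb E_{\rm rollout}[\Delta_{h+1}(z')\mid z]+e^f+2e^g+\frac{\varepsilon}{4H},\tag{1}$$
where $e^f,e^g$ are the errors at $z$. This is immediate if $\Delta_h(z)=0$, $e^f=1$ or $e^g\ge1/2$, so assume otherwise.

Put $w=\min(R^g,L)$ and $\Delta'=\Delta_{h+1}(z')$. Since $c\ge0$, we have $(1-\Delta')(c+g_{h+1}(z'))\le c+f_{h+1}(z')$. Hence
$$w(1-\Delta')\le(1-\Delta_h(z))\min(R^f,L)+L\,\mathbb 1\{R^f>L\},$$
and so $\mathbb E[w(1-\Delta')]\le1-\Delta_h(z)+e^f$.

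Let $\tilde{\mathbb E}$ denote expectation for an accepted transition, whose density is $w/\mathbb Ew$. Since $\mathbb Ew\ge1-e^g$, we also have $\mathbb E[w(1-\Delta')]\ge1-\tilde{\mathbb E}\Delta'-e^g$. Therefore $\Delta_h(z)\le\tilde{\mathbb E}\Delta'+e^f+e^g$. Finally, $\mathbb Ew\ge1/2$, so the probability that nothing is accepted is at most $\exp(-n_0/(2L))\le\varepsilon/(4H)$. This gives (1). ∎

## 5 Relative-Error Bounds for Online RL

Algorithm 1 uses an optimistic candidate to choose the policy and a pessimistic candidate to choose which transitions to follow. It tests each visited pair at a random precision, as in randomized multilevel Monte Carlo (Rhee and Glynn, 2015), which keeps the expected cost of a test low.

**Algorithm 1 (O-RATIO).** Input: $\mathcal F,\Pi,B,\varepsilon,K,\beta$. For rounds $k=1,\dots,K$:

1. Let $\mathcal C_k$ be the set of $(\pi,f)$ that have at most $3\beta$ *strikes* at each step.
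2. Choose $(\pi^k,f^k)\in\mathcal C_k$ minimizing $f_1(z_1^\pi)$. Choose $g^k$ maximizing $g_1(z_1^{\pi^k})$ subject to $(\pi^k,g)\in\mathcal C_k$.
3. If $f_1^k(z_1^{\pi^k})\ge(1-\varepsilon/2)\,g_1^k(z_1^{\pi^k})$, return $\hat\pi=\pi^k$.
4. Roll out $\pi^k$ tilted by $g^k$ to get $z_1,\dots,z_H$.
5. For each $h$, draw $j\in\{2,\dots,2+\lceil\log_4K\rceil\}$ with probability proportional to $4^{-j}$, and set $\theta=2^{-j}$. Draw $\lceil10L\theta^{-2}\log(2K)\rceil$ fresh transitions from $z_h$.
6. Give $(\pi,f)$ a strike at step $h$ if one of these transitions has $R^f>L$, or if the average of $\min(R^f,L)$ differs from $1$ by more than $\theta$.

### 5.1 The Tilted Dimension

Let $\mathcal D_h=\{\mu_h^{\pi,g}\}$ and $\Psi_h=\{(e_h^{\pi,f})^2\}$, with $\pi\in\Pi$ and $f,g\in\mathcal F$. We use two existing complexity measures.

The $\ell_1$ distributional eluder dimension $\mathrm{DE}_1(\Psi,\mathcal D,s)$ of Wang et al. (2023) is the length of the longest sequence $\mu_1,\mu_2,\ldots\in\mathcal D$ with the following property. For some $s'\ge s$, every $t$ has a $\psi\in\Psi$ with $\mathbb E_{\mu_t}\psi>s'\ge\sum_{i<t}\mathbb E_{\mu_i}\psi$.

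The coverability $\mathrm{Cov}(\mathcal D)$ of Xie et al. (2023) is the least $C$ for which some probability measure $\bar\mu$ satisfies $\mu\le C\bar\mu$ for all $\mu\in\mathcal D$.

**Definition 5.1.** The *tilted dimension* is
$$d=1\vee\max_h\min\{\mathrm{DE}_1(\Psi_h,\mathcal D_h,1/K),\ \mathrm{Cov}(\mathcal D_h)\}.$$

### 5.2 Relative-Error Bounds for O-RATIO

**Theorem 5.2.** Suppose Assumption 3.1 holds. Let $\beta=\log(2H|\mathcal F|^2|\Pi|/\delta)$, and let $K\ge3$ satisfy $K/\log K\ge2^{18}H^2d\beta/\varepsilon^2$. Suppose each $\pi\in\Pi$ has an $f^\pi\in\mathcal F$ with $|\log(f_h^\pi/q_h^\pi)|\le\zeta:=1/(48\sqrt K)$ everywhere. Then, with probability at least $1-\delta$, O-RATIO returns a policy with
$$V^{\hat\pi}+\lambda\le(1+\varepsilon)\min_{\pi\in\Pi}(V^\pi+\lambda).$$
For the smallest such $K$, the expected number of transitions is $\tilde O(H^3Bd\beta/\varepsilon^2)$.

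Neither $V^\star$ nor $\lambda$ appears explicitly in the sample size. If $\Pi$ contains an optimal policy, any $\lambda\le V^\star$ gives $V^{\hat\pi}\le(1+2\varepsilon)V^\star$. The output is an ordinary policy and needs no simulator at deployment.

### 5.3 Instantiation with Low-Rank MDPs

An MDP has rank $r$ if $P_h(x'\mid z)=\langle\phi_h^\star(z),\chi_h^\star(x')\rangle$ and $\mathbb E[c\mid z]=\langle\phi_h^\star(z),w_h^\star\rangle$. We use the standard normalization $\|\phi_h^\star\|\le1$, $\|w_h^\star\|\le\sqrt r$ and $\|\int g\,d\chi_h^\star\|\le\sqrt r\|g\|_\infty$. The learner knows only a finite class $\Phi$ containing each $\phi_h^\star$.

**Theorem 5.3.** In a rank-$r$ MDP where all policies are gradual, O-RATIO finds $\hat\pi$ with $V^{\hat\pi}-V^\star\le\varepsilon(V^\star+\lambda)$, with probability at least $1-\delta$. Its expected number of transitions is
$$\tilde O\!\left(\frac{H^3B^2Ar\,\big(r\log(1/\lambda)+\log|\Phi|\big)}{\varepsilon^2}\right).$$

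*Proof.* Choose a basis $\phi_h^\star(z^1),\phi_h^\star(z^2),\ldots$ of the feature span whose volume is at least half the supremum (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature vector has coefficients in $[-2,2]$. The next-state laws thus satisfy $P_h(\cdot\mid z)\le2\sum_iP_h(\cdot\mid z^i)$. A tilted rollout follows one of $n_0$ draws, so its next-state law is at most $2n_0\sum_iP_h(\cdot\mid z^i)$. Hence $d\le2n_0rA$.

Every $Q_h^\pi$ equals $\langle\phi_h^\star,w\rangle$ for some $\|w\|\le2\sqrt r$. Let $\mathcal F_h$ consist of the functions $\lambda+\langle\phi,w\rangle_+$, with $\phi\in\Phi$ and $w$ in a $(\lambda\zeta/2)$-net of this ball. Let $\Pi$ be their greedy policies. The realizability condition then holds, and $\beta=O(r\log(rK/\lambda)+\log(H|\Phi|/\delta))$.

The policy that is greedy for the approximation of $Q^\star+\lambda$ loses at most a factor $\exp(2\zeta)$ per step. So $\min_\Pi(V^\pi+\lambda)\le\exp(2\zeta H)(V^\star+\lambda)$. Apply Theorem 5.2 with $\varepsilon/2$, noting that $\zeta H\le\varepsilon/100$. ∎

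For the same relative error, the low-rank bound of Wang et al. (2023) needs a number of samples proportional to $1/V^\star$. Taking $\lambda$ of order $V^\star$ replaces this factor by $\log(1/V^\star)$.

**Computational complexity.** O-RATIO optimizes over a confidence set and is not efficient in general. With known features this can be avoided, even when the dynamics are not low-rank.

**Theorem 5.4.** Suppose every policy satisfies $q_h^\pi=\langle\phi_h,w_h^\pi\rangle$ for known features $\phi_h\in\mathbb R^r$, with $\|\phi_h\|\le1$, $\|w_h^\pi\|\le W$ and $W\ge1$. Suppose also that $\mathbb E[(c+q_{h+1}^\pi(z'))^2\mid z]\le Bq_h^\pi(z)^2$, which follows from graduality. Then Algorithm 3 (Appendix B) finds $\hat\pi$ with $V^{\hat\pi}-V^\star\le\varepsilon(V^\star+\lambda)$, with probability at least $1-\delta$. It uses
$$\tilde O\big(H^5Br^2\log^2(W/\lambda)/\varepsilon^2\big)$$
transitions, and time polynomial in this number and $A$.

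### 5.4 Proof Sketch of Theorem 5.2

A test strikes a candidate that has error $e$ with probability $\Omega(e^2)$, and it almost never strikes a correct one. So every $(\pi,f^\pi)$ survives, and every survivor has cumulative squared error $O(\beta)$ on past rollouts. If the algorithm does not stop, Lemma 4.1 shows that $f^k$ or $g^k$ has total error $\Omega(\varepsilon)$ on the new rollout. The tilted dimension limits this to $\tilde O(H^2d\beta/\varepsilon^2)$ rounds. Appendix A has the full proof.

## 6 Relative-Error Bounds for Offline Distributional RL

Resets let a learner revisit dangerous states. When the danger is a large cumulative cost, a distributional learner has a substitute. One transition constrains the cost-to-go law at every threshold, including thresholds that no trajectory in the data approaches.

Let $\mathcal F_h$ now be a finite class of conditional distributions on $[0,1]$, with $f_{H+1}$ the point mass at zero. Write $f_h[u](z)=\mathbb E_{y\sim f_h(z)}u(y)$. Let $\mathcal U$ be a set of nonnegative objectives that contains the constant $1$ and is closed under the cost shifts $u_c=u(c+\cdot)$.

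**Assumption 6.1.** For all $\pi\in\Pi$, $h$, $z$ and $u\in\mathcal U$, we have $Z_h^\pi\in\mathcal F_h$ and $Z_{h+1}^\pi[u_c](z')\le B\,Z_h^\pi[u](z)$ almost surely.

For the mean, take $\mathcal U=\{1\}\cup\{y\mapsto s+y:s\ge0\}$. The inequality is then Assumption 3.1, and only the means of the candidates matter.

Let $C^\pi$ be the least $C$ with two properties. First, $\nu_1(\{z_1^\pi\})\ge1/C$. Second, from every $z=(x,\pi_h(x))$ with $h<H$, the law of $z'$ is at most $C\nu_{h+1}$. This is stronger than occupancy coverage, but it involves only the actions of $\pi$.

For $f_h,g\in\mathcal F_h$, define
$$\Delta_{f_h,g}(z)=\max_{u\in\mathcal U:\ f_h[u](z)>0}\Big(1-\frac{g[u](z)}{f_h[u](z)}\Big)\in[0,1].$$
We assume that a measurable maximizer $u^z$ exists. It does for the mean, and for the set of all nonnegative objectives on a finite cost grid.

**Algorithm 2 (P-RATIO).** Input: data, $\mathcal F,\Pi,\mathcal U,B,\beta$.

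1. For each $\pi$, $f$, $h$, $g\in\mathcal F_h$ and $t\in\{0,\frac1N,\dots,1\}$, define
$$S=\{z:a=\pi_h(x),\ \Delta_{f_h,g}(z)>t\},\qquad w=\min\Big\{B,\ \frac{f_{h+1}[u^z_c](z')}{f_h[u^z](z)}\Big\}.$$
2. Let $n_S$ count the step-$h$ samples in $S$. Let $\mathcal F_\pi$ be the set of $f$ with $\sum_{i:z_i\in S}(1-w_i)\le\sqrt{2B\beta n_S}$ for all $h,g,t$.
3. Set $U^\pi(u)=\max_{f\in\mathcal F_\pi}f_1[u](z_1^\pi)$. For objective $u$, return $\hat\pi_u\in\arg\min_\pi U^\pi(u)$.

**Theorem 6.2.** Suppose Assumption 6.1 holds. Let $\beta=\log(2H|\mathcal F|^3|\Pi|^2(N+1)^2/\delta)$ and $\varepsilon_\pi=10HB\sqrt{C^\pi\beta/N}$. With probability at least $1-\delta$, for all $\pi\in\Pi$ and all $u\in\mathcal U$,
$$(1-\varepsilon_\pi)\,U^\pi(u)\le\mathbb Eu(Z^\pi)\le U^\pi(u).$$
Consequently, for every $u\in\mathcal U$ and every comparator $\tilde\pi\in\Pi$,
$$(1-\varepsilon_{\tilde\pi})\,\mathbb Eu(Z^{\hat\pi_u})\le\mathbb Eu(Z^{\tilde\pi}).$$

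The bound has no additive term. Its proof is in Appendix C.

**Corollary 6.3.** Suppose the costs and candidate distributions lie on a finite grid, and $Z_h^\pi\in\mathcal F_h$ for all $h$ and $\pi\in\Pi$. Suppose each cost value has conditional probability zero or at least $p$, and $P_h(\cdot\mid z)\le\kappa P_h(\cdot\mid\tilde z)$ for all $z,\tilde z$. Then $N\ge100H^2\kappa^3A\beta/(p\varepsilon)^2$ episodes of the uniformly random policy give the conclusion of Theorem 6.2 with $\varepsilon_\pi\le\varepsilon$, for all nonnegative $u$.

*Proof.* The kernel condition gives $C^\pi\le\kappa A$. It also gives $Z_h^\pi[u](z)\le\kappa Z_h^\pi[u](\tilde z)$. So for any possible cost $c$,
$$Z_h^\pi[u](z)\ge p\inf_{\tilde z}Z_{h+1}^\pi[u_c](\tilde z)\ge(p/\kappa)Z_{h+1}^\pi[u_c](z').$$
Thus Assumption 6.1 holds with $B=\kappa/p$. ∎

Taking $u(y)=\mathbb 1\{y\ge s\}$, one polynomial-size dataset suffices to minimize any tail probability over $\Pi$ to relative error, including probabilities of order $p^H$.

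## 7 Lower Bounds

**Theorem 7.1.** Let $H,A\ge2$, $m\ge1$, $B\ge4$ and $\varepsilon\le1/16$. There is a family of $B$-gradual MDPs with realizable classes, $\log(|\mathcal F||\Pi|)=O(m\log(AH))$ and $d\le4A$. The family has offline distributions with $C^\pi\le2A$ for all $\pi$. On it, achieving $V^{\hat\pi}\le(1+\varepsilon)V^\star$ with probability $9/10$ requires

- $\Omega(H^3BAm/\varepsilon^2)$ expected transitions with resets;
- $N=\Omega(H^2B^2Am/\varepsilon^2)$ offline.

Theorems 5.2 and 6.2 are therefore tight up to logarithms. The next result explains our assumptions.

**Proposition 7.2.** In each case below, achieving $V^{\hat\pi}\le\frac32V^\star$ with probability $9/10$ can require $1/(5V^\star)$ samples, with $V^\star$ exponentially small.

1. The MDP is tabular and $B=2$, but there are no resets.
2. The MDP is tabular and resets are allowed, but there is no graduality.
3. Resets are allowed, $B=2$, the function class is Bellman complete with $\log|\mathcal F|=O(H)$, and the *untilted* occupancies have coverability $2$. The same holds offline with occupancy concentrability $2$.

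Both results are proved in Appendix D.

## 8 Conclusion

When failure is gradual, RL with function approximation can minimize an exponentially small cost to relative error with polynomially many samples. Online, this uses resets. Offline, it uses one-step coverage, and learning distributions extends the guarantee to all tails at once. It remains open whether low-rank MDPs with unknown features admit an oracle-efficient algorithm, and whether the factor $B^2$ in Theorem 5.3 is necessary.

# Appendices

## A Proofs for Online RL

**Lemma A.1.** A test at $z$ strikes $(\pi,f^\pi)$ with probability at most $1/K$. It strikes any $(\pi,f)$ with probability at least $(e_h^{\pi,f}(z)^2-1/K)/11$.

*Proof.* Let $n$ be the number of transitions drawn at precision $\theta$, and let $\rho=\mathbb E\min(R^f,L)-1$. Each truncated ratio lies in $[0,L]$ and has variance at most $L(1+\rho)$. The smallest precision lies in $[1/(8\sqrt K),1/(4\sqrt K)]$ and the largest is $1/4$.

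For $f=f^\pi$, graduality gives $R^f\le\exp(2\zeta)B\le L$. Also $|\rho|\le3\zeta\le\theta/2$. A strike therefore needs the average to deviate from its mean by $\theta/2$. By Bernstein's inequality, this has probability at most $2\exp(-n\theta^2/(10L))\le1/K$.

For the second claim, write $e=e_h^{\pi,f}(z)$ and assume $e\ge1/\sqrt K$. Some available precision satisfies $e/8<\theta\le e/4$, and it is drawn with probability at least $12\theta^2$. At this precision there are two cases.

- If $L\Pr(R^f>L)\ge2\theta$, the probability of seeing no ratio above $L$ is at most $\exp(-2n\theta/L)\le1/2$.
- Otherwise $|\rho|\ge2\theta$, and avoiding a strike needs a deviation of $|\rho|/2$. By Chebyshev's inequality, this has probability at most $4L(1+|\rho|)/(n\rho^2)\le L(1+2\theta)/(n\theta^2)\le1/2$.

The strike probability is thus at least $6\theta^2\ge e^2/11$. ∎

**Lemma A.2.** Let $\mu_k\in\mathcal D_h$, let $e_k$ be relative Bellman errors at step $h$, and let $\gamma\ge1$. If $\sum_{i<k}\mathbb E_{\mu_i}e_k^2\le\gamma$ for all $k\le K$, then
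$$\sum_{k\le K}\mathbb E_{\mu_k}e_k\le4\sqrt{d\gamma K\log K}.$$

*Proof.* We may assume $d\le K$. Suppose first that $\mathrm{DE}_1(\Psi_h,\mathcal D_h,1/K)\le d$. For functions in $[0,1]$ satisfying our hypothesis, Theorem 5.3 of Wang et al. (2023) gives $\sum_k\mathbb E_{\mu_k}e_k^2\le d(2+\gamma\log K)+1$. This is at most $4d\gamma\log K$, and Cauchy–Schwarz finishes this case.

Otherwise $\mathrm{Cov}(\mathcal D_h)\le d$, and we follow Xie et al. (2023). Let $p_k\le d$ be the density of $\mu_k$ with respect to $\bar\mu$, and let $s_k=\sum_{i<k}p_i$. Pointwise,
$$\sum_{k:\,s_k<d}p_k\le2d,\qquad\sum_{k:\,s_k\ge d}\frac{p_k^2}{s_k}\le2d\sum_{k:\,s_k\ge d}\log\frac{s_{k+1}}{s_k}\le2d\log K.$$
Since $\int s_ke_k^2\,d\bar\mu\le\gamma$, Cauchy–Schwarz bounds the sum by $2d+\sqrt{2d\gamma K\log K}$, which suffices. ∎

**Proof of Theorem 5.2.** Strikes at step $h$ depend on $(\pi,f)$ only through $(f_h,f_{h+1},\pi_{h+1})$. Over all steps there are at most $H|\mathcal F|^2|\Pi|$ such triples. For a fixed triple, let $I_k$ indicate a strike in round $k$, and let $p_k$ be its probability given the earlier rounds.

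*Confidence sets.* If the triple comes from some $(\pi,f^\pi)$, Lemma A.1 gives $\mathbb E\exp(\sum_kI_k)\le\exp(2)$. Hence $\sum_kI_k\le\beta+2\le3\beta$, except with probability $\exp(-\beta)$.

For any triple, $\exp(\sum_{i\le k}(p_i/2-I_i))$ is a supermartingale. By Ville's inequality, $\sum_{i\le k}p_i\le2\sum_{i\le k}I_i+2\beta$ for all $k$, except with probability $\exp(-\beta)$.

Write $\mu_h^i=\mu_h^{\pi^i,g^i}$. A union bound and Lemma A.1 give two facts with probability at least $1-\delta$:

(i) every $(\pi,f^\pi)$ lies in every $\mathcal C_k$;

(ii) every $(\pi,f)\in\mathcal C_k$ satisfies $\sum_{i<k}\mathbb E_{\mu_h^i}(e_h^{\pi,f})^2\le11\cdot8\beta+1\le89\beta$ for all $h$.

*Correctness.* Suppose the algorithm stops in round $k$. By (i), for every $\pi\in\Pi$,
$$V^{\hat\pi}+\lambda\le\exp(\zeta)\,g_1^k(z_1^{\hat\pi})\le\frac{\exp(\zeta)f_1^k(z_1^{\hat\pi})}{1-\varepsilon/2}\le\frac{\exp(2\zeta)}{1-\varepsilon/2}(V^\pi+\lambda).$$
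The last factor is at most $1+\varepsilon$, because $\zeta\le\varepsilon/100$.

*Termination.* Suppose it does not stop within $K$ rounds. Lemma 4.1, fact (ii) and Lemma A.2 give
$$\frac{K\varepsilon}4<\sum_{h,k}\mathbb E_{\mu_h^k}\big[e_h^{\pi^k,f^k}+2e_h^{\pi^k,g^k}\big]\le12H\sqrt{89\,d\beta K\log K}.$$
Since $48^2\cdot89<2^{18}$, this contradicts the choice of $K$.

*Sample size.* Precision $\theta$ is drawn with probability at most $16\theta^2$, so a test uses $O(B\log^2K)$ transitions in expectation. The total is $O(KH(n_0+B\log^2K))$. ∎

## B Proof of Theorem 5.4

Set $\eta=\varepsilon/(32H)$, $\omega=\eta/(\sqrt M+1)$ and $n=\lceil BH\rceil$. Here $M$ is the least positive integer with $M>r\log_2(1+4MW^2/(\lambda\omega)^2)$, so $M=O(r\log(rHW/(\lambda\varepsilon)))$.

**Known states.** For each step, the algorithm keeps a growing list of pairs $z_i$ with estimates $y_i$. Let $v_i=\phi(z_i)/y_i$. For each prefix of length $j$, define
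$$\Sigma_j=\frac{\omega^2}{W^2}I+\sum_{i\le j}v_iv_i^\top,\qquad\hat q_j(z)=\phi(z)^\top\Sigma_j^{-1}\sum_{i\le j}v_i,\qquad s_j(z)=\|\phi(z)\|_{\Sigma_j^{-1}}.$$
A pair is *known* if $s_j(z)\le2\hat q_j(z)$ for some $j$. In that case $U(z)=\hat q_j(z)$ for the first such $j$. A state is known if all its pairs are, and then $\hat\pi(x)=\arg\min_aU(x,a)$, with ties broken in a fixed order. Once defined, these values never change. All states at step $H+1$ are known, with $U=\lambda$.

**Guided rollouts.** The routine $\mathrm{Est}(z)$ returns $\lambda$ at step $H+1$. At other steps it draws $n$ transitions from $z$ and *aborts* if any next state is unknown. Otherwise it sets $b_i=c_i+U(z_i')$, with average $\bar b$. It picks $i$ with probability proportional to $b_i$ and returns $(\bar b/b_i)(c_i+\mathrm{Est}(z_i'))$.

**Algorithm 3.** While $x_1$ is unknown, call Learn on one of its unknown pairs. Then return $\hat\pi$, extended arbitrarily to unknown states. The routine $\mathrm{Learn}(z)$ repeats the following *attempt*.

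1. Run $\mathrm{Est}(z)$ independently $O(\omega^{-2}\log(HM/\delta))$ times.
2. If a run aborts at $x'$, call Learn on an unknown pair at $x'$, and then start a new attempt.
3. Otherwise append $z$ to its list, with the median-of-means estimate $y$, and return.

Call a policy *consistent* if it agrees with $\hat\pi$ on all known states. The set of consistent policies only shrinks. We maintain the invariant
$$|q^\pi(z_i)/y_i-1|\le\omega\quad\text{for all list entries and all consistent }\pi.\tag{2}$$

*Accuracy at known pairs.* Under (2), the residuals $1-\langle v_i,w^\pi\rangle$ are at most $\omega$ in absolute value. We have
$$\hat q_j(z)-q^\pi(z)=\phi(z)^\top\Sigma_j^{-1}\Big(\sum_{i\le j}v_i\big(1-\langle v_i,w^\pi\rangle\big)-\frac{\omega^2}{W^2}w^\pi\Big).$$
The two vectors in parentheses have $\Sigma_j^{-1}$-norms at most $\omega\sqrt j$ and $\omega$. Hence $|\hat q_j-q^\pi|\le\eta s_j$ for $j\le M$. At known pairs, this gives $|\log(U/q^\pi)|\le4\eta$.

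*Number of attempts.* Recursive calls change only the lists of later steps, so a pair is still unknown when it is appended. If it becomes entry $j$, then $s_{j-1}>2\hat q_{j-1}\ge2(1-\omega)y_j-2\eta s_{j-1}$ at this pair. So $\|v_j\|_{\Sigma_{j-1}^{-1}}\ge1$, and the determinant at least doubles.

Since $\|v_i\|\le2/\lambda$, a list of length $M$ would give $2^M\le(1+4MW^2/(\lambda\omega)^2)^r$, contradicting the choice of $M$. Every attempt either appends an entry or starts a recursive call. Every finished call appends an entry, and the recursion depth is at most $H$. There are therefore at most $3HM$ attempts.

*The invariant is preserved.* Condition on the history before an attempt, and fix a consistent $\pi$. Define an *ideal* run that never aborts. At unknown states it uses $\pi$ and $q^\pi$ in place of $\hat\pi$ and $U$.

Let $Y_i=c_i+q^\pi(z_i')$, with average $\bar Y$. By backward induction, the ideal output has conditional mean $\bar Y$ given the $n$ transitions, so it is unbiased. Let $\sigma_h=\sup_z\mathbb E[\mathrm{Est}(z)^2]/q_h^\pi(z)^2$ for the ideal run. Then
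$$\mathbb E[\mathrm{Est}(z)^2]\le\sigma_{h+1}\mathbb E\Big[\frac{\bar b}n\sum_i\frac{Y_i^2}{b_i}\Big]\le\sigma_{h+1}\exp(8\eta)\,\mathbb E\bar Y^2\le\sigma_{h+1}\exp(8\eta)\Big(1+\frac Bn\Big)q_h^\pi(z)^2.$$
Thus $\sigma_h\le\exp(8\eta H+1)<4$. The ideal median of means is then within a factor $1\pm\omega/2$ of $q^\pi(z)$, except with probability $\delta/(6HM)$.

Let $\pi^-$ and $\pi^+$ be the consistent policies that minimize and maximize cost at unknown states, defined by backward induction. Every consistent $\pi$ satisfies $q^{\pi^-}\le q^\pi\le q^{\pi^+}$. Couple the real attempt with the ideal attempts for these two policies. If the real attempt does not abort, all three outputs coincide. So its output satisfies (2) for both extremes, and hence for every consistent policy. A union bound over attempts proves (2) throughout, with probability at least $1-\delta$.

*Optimality.* At every state, $\pi^-$ is greedy for its own values up to a factor $\exp(8\eta)$. Backward induction gives $V^{\pi^-}+\lambda\le\exp(8\eta H)(V^\star+\lambda)$. At termination $x_1$ is known, so $V^{\hat\pi}+\lambda\le\exp(8\eta)(V^{\pi^-}+\lambda)$. The combined factor is at most $\exp(\varepsilon/2)\le1+\varepsilon$.

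Finally, each attempt uses $\tilde O(Hn/\omega^2)$ transitions, for a total of $\tilde O(H^5BM^2/\varepsilon^2)$. Checking whether a state is known takes $O(AMr^2)$ arithmetic operations. ∎

## C Proof of Theorem 6.2

Each test is determined by $(h,f_h,f_{h+1},g,\pi_h,\pi_{h+1},t)$.

*The truth passes.* Take $f=Z^\pi$ and condition on the $z_i$. By Assumption 6.1, the truncation is inactive. By the distributional Bellman equation, the $w_i$ are independent and nonnegative, with mean $1$ and second moment at most $B$. Using $\exp(-y)\le1-y+y^2/2$ for $y\ge0$, we get $\mathbb E\exp(s(1-w_i))\le\exp(s^2B/2)$ for $s\ge0$. So each test fails with probability at most $\exp(-\beta)$.

*Consequence of passing.* Fix a test and $\alpha\in\{\frac1N,\dots,1\}$. Let $\xi=5B\beta/(\alpha N)$. We claim that, except with probability $\exp(-\beta)$, passing implies
$$\mathbb E[\mathbb 1_Sw]\ge(1-\alpha)\nu_h(S)-\xi.\tag{3}$$
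Let $X=\mathbb 1_S(1-\alpha/2-w)$. If $\mathbb EX\le0$, then (3) holds. Otherwise $\mathbb E[\mathbb 1_Sw]\le\nu_h(S)$, so
$$\mathbb EX^2\le\mathbb E[\mathbb 1_S(1+Bw)]\le2B\nu_h(S).$$
With $s=\alpha/(4B)$ we have $|sX|\le1$, and hence $\mathbb E\exp(-sX)\le\exp(-s\,\mathbb EX+s\alpha\nu_h(S)/2)$. By Markov's inequality, except with probability $\exp(-\beta)$,
$$N\big(\mathbb EX-\alpha\nu_h(S)/2\big)\le\sum_iX_i+4B\beta/\alpha.$$
Passing gives $\sum_iX_i\le\sqrt{2B\beta n_S}-\alpha n_S/2\le B\beta/\alpha$. This proves (3).

By the choice of $\beta$, both conclusions hold for all tests and all $\alpha$ with probability at least $1-\delta$. In particular $Z^\pi\in\mathcal F_\pi$, so $\mathbb Eu(Z^\pi)\le U^\pi(u)$.

*Propagation.* Fix $\pi$ with $\varepsilon_\pi<1$, and fix $f\in\mathcal F_\pi$. Let $\alpha$ be $B\sqrt{5C^\pi\beta/N}$, rounded up to a multiple of $1/N$. Then $BC^\pi\xi\le\alpha$ and $3H\alpha\le\varepsilon_\pi$. Put $\Delta_h=\Delta_{f_h,Z_h^\pi}$ and $t_h=2\alpha(H+1-h)$. We show by backward induction that
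$$\int_{\{a=\pi_h(x)\}}(\Delta_h-t_h)_+\,d\nu_h\le\xi.\tag{4}$$

Consider the test with $g=Z_h^\pi$ and $t=t_h$. For $z\in S$ and $u=u^z$, the definition of $\Delta_{h+1}$ gives
$$(1-\Delta_{h+1}(z'))\,f_{h+1}[u_c](z')\le Z_{h+1}^\pi[u_c](z').$$
Divide by $f_h[u](z)$ and take expectations:
$$1-\Delta_h(z)\ge\mathbb E[w(1-\Delta_{h+1}(z'))\mid z]\ge(1-t_{h+1})\mathbb E[w\mid z]-B\,\mathbb E[(\Delta_{h+1}(z')-t_{h+1})_+\mid z].$$
The subtracted term is zero when $h=H$. Otherwise it is at most $BC^\pi\xi\le\alpha$, by coverage and the induction hypothesis. Integrating over $S$ and using (3),
$$\int_S(1-\Delta_h)\,d\nu_h\ge(1-t_{h+1}-2\alpha)\nu_h(S)-\xi=(1-t_h)\nu_h(S)-\xi.$$
This is (4).

At $h=1$, coverage gives $\Delta_1(z_1^\pi)\le t_1+C^\pi\xi\le3H\alpha\le\varepsilon_\pi$. So $(1-\varepsilon_\pi)f_1[u](z_1^\pi)\le\mathbb Eu(Z^\pi)$ for every $u$. Maximizing over $f\in\mathcal F_\pi$ proves the first claim. The second follows from $\mathbb Eu(Z^{\hat\pi_u})\le U^{\hat\pi_u}(u)\le U^{\tilde\pi}(u)$. ∎

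## D Proofs of the Lower Bounds

**Proof of Theorem 7.1.** Let $p=2/B$ and $\gamma=4\varepsilon/(H-1)\le1/4$. There are $m$ live states and one absorbing state of zero cost. At each step, the process either survives and moves to a uniform live state, or is absorbed. Surviving step $H$ costs $1$.

At step $1$, the survival probability is $p$. At a live state $i$ at step $h\ge2$, it is $p(1-\gamma)$ for one hidden action $a_{h,i}^\star$ and $p$ for the others. If $\pi$ picks the hidden action on a fraction $s_h$ of the live states, then
$$V^\pi=p^H\prod_{h=2}^H(1-\gamma s_h),\qquad\frac{V^\pi}{V^\star}\ge1+\gamma\sum_{h=2}^H(1-s_h).$$
A successful output is therefore correct on at least $3/4$ of the $T=(H-1)m$ pairs $(h,i)$.

*Parameters.* Every one-step ratio is at most $1/(p(1-\gamma)^2)\le B$. Each $Q_h^\pi$ is determined by the $m$ hidden actions at step $h$ and the multiset of later fractions. This leaves at most $A^mH^{m+1}$ possibilities, which we take as $\mathcal F_h$ (shifted by $\lambda$ online). Each $Z_h^\pi$ is Bernoulli, so the same count applies to distributions. There are $A^m$ relevant decision rules per step.

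Acceptance probabilities differ across live states by at most a factor $4/3$. A tilted rollout therefore reaches any given live state with probability at most $4/(3m)+1/m\le3/m$. Counting the absorbing state as well gives $d\le4A$.

Offline, let actions be uniform. For $h\ge2$, let $\nu_h$ put mass $p$ uniformly on the live states and the rest on the absorbing state. Then $C^\pi\le2A$.

*Information.* Draw the hidden actions independently and uniformly. We have $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p(1-\gamma)))\le6\gamma^2/B$. Set $n^\star=AB/(768\gamma^2)$.

Fix $(h,i)$ and condition on all other hidden actions. Halt the learner without output if it tries to use more than $n^\star$ samples at $(h,i)$. Compare each of the $A$ instances with the instance that has no hidden action at $(h,i)$. The chain rule for KL divergence, Pinsker's inequality and Jensen's inequality give
$$\Pr\big(\text{correct at }(h,i)\text{ using at most }n^\star\text{ samples there}\big)\le\frac1A+\sqrt{\frac{3\gamma^2n^\star}{AB}}\le\frac9{16}.$$

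Let $n$ be the total number of samples at live states. At most $n/n^\star$ pairs receive more than $n^\star$ samples. Bounding the expected fraction of correct pairs from both sides,
$$\frac9{10}\cdot\frac34\le\frac9{16}+\frac{\mathbb En}{n^\star T}.$$
Hence $\mathbb En\ge n^\star T/10=\Omega(H^3BAm/\varepsilon^2)$. Offline, $\mathbb En=(H-1)Np$, which gives the second bound. ∎

**Proof of Proposition 7.2.** In each case, the first action selects one of two branches. Their expected costs are $V^\star$ and $2V^\star$, in uniformly random order, and there are no further decisions.

1. Each branch is a chain that survives $H-2$ fair coin flips. It then incurs cost $1$ with probability $1/2$ in one branch and probability $1$ in the other.
2. Each branch immediately incurs a Bernoulli cost.
3. Each branch is a uniform walk down a binary tree of depth $H-2$. One tree has one leaf of cost $1$ and the other has two, placed uniformly at random. Let $\mathcal F_h$ consist of the value functions of all placements. Its logarithmic size is $O(H)$, and it is Bellman complete because all placements share the same transitions. The uniform policy covers both occupancies with ratio $2$.

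Cases 1 and 3 are gradual with $B=2$. In every case, couple the learner's run with its run on the same dynamics with all costs zero. Each sample of the latter run reveals a difference with probability at most $2V^\star$, counting an episode as one sample in case 1. The output of the zero-cost run is independent of which branch is better. So the success probability after $n$ samples is at most $1/2+2nV^\star$, which forces $n\ge1/(5V^\star)$. ∎
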